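\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{{\mathsf T}}
\newcommand{\rkp}{\operatorname{rank}_+}

\begin{document}
\title{Ergodicity coefficients of higher rank and M-matrix systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tudisco recast the eigenvector problem of a stochastic matrix $A$ as an M-matrix system, provided that its Doeblin coefficient $\tau(A)$ is below one. We replace the underlying rank-one deflation by a nonnegative deflation of rank $r$, and prove that the resulting coefficient satisfies $\beta_r(A^k)^{1/k}\to|\lambda_{r+1}|$ for every stochastic matrix and every $r$. Large powers of any stochastic matrix, reducible or periodic, thus yield M-matrix systems with the optimal exponential rate of damping. On infinite state spaces the formula holds if $r=1$ or if there is a positive stationary density, and can fail otherwise. For $r=1$ we prove the dimension-free bound $\tau(A^k)\le k\,\tau(A)\delta(A)^{k-1}$, where $\delta$ is the Dobrushin coefficient and the factor $k$ is optimal. Finally, Tudisco's conjectured inequality $|\lambda_{n-m+1}|\le\tau_m(A)$ is proved for large $n$ and $m\ge\frac12\sqrt n+\frac14$, and disproved for $m<\frac12\sqrt{n+1}$ whenever a Hadamard matrix of order $n+1$ exists.
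\end{abstract}

\section{Introduction}

Ergodicity coefficients measure how quickly a Markov chain forgets its initial state. Let $A$ be an $n\times n$ column stochastic matrix with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. Tudisco \cite{Tud} studied two such coefficients, one built from a norm and one from a deflation.

The first, taken from Ipsen and Selee \cite{IS}, is
\[
\phi(W,M)=\max\{\|x^*M\|:\ \|x\|\le1,\ W^*x=0\}.
\]
Suppose that $|\lambda_r|>|\lambda_{r+1}|$ and that the columns of $W_r$ span the invariant subspace of $A^\T$ belonging to $\lambda_1,\dots,\lambda_r$. Then \cite[Thm.~2.4]{Tud}, which is stated for complex matrices, gives
\begin{equation}\label{eq:phi}
\lim_{k\to\infty}\phi\bigl(W_r,(A^k)^\T\bigr)^{1/k}=|\lambda_{r+1}|.
\end{equation}
The second is the Doeblin coefficient $\tau(A)=1-\sum_iy_i$, where $y_i=\min_ja_{ij}$; it is written $\tau_{n-1}$ in \cite{Tud}. One has $A=\tau(A)B+y\one^\T$ with $B$ stochastic. By \cite[Thm.~3.6]{Tud}, if $\tau(A)<1$ then the stationary vector solves the nonsingular M-matrix system
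\begin{equation}\label{eq:sys}
(I-\tau(A)B)\,x=y.
\end{equation}
Formula \eqref{eq:phi} reaches the whole spectrum but ignores signs. System \eqref{eq:sys} respects signs, but it needs a positive row and its damping factor is at least $|\lambda_2|$. If $|\lambda_2|=1$ it applies to no power of $A$.

We show that the two features can be had together. Consider the decompositions
\begin{equation}\label{eq:dec}
A^k=\alpha B+(1-\alpha)YZ,\qquad 0\le\alpha\le1,
\end{equation}
with $B,Y,Z$ column stochastic of sizes $n\times n$, $n\times r$, $r\times n$. Let $\beta_r(A^k)$ be the least possible $\alpha$, so that $\beta_1=\tau$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\beta_r(A^k)^{1/k}=|\lambda_{r+1}|
\end{equation}
for every stochastic matrix and every $r$. It also covers infinite state spaces when $r=1$ or when there is a positive stationary density. Theorem~\ref{thm:sys} deduces an extension of \eqref{eq:sys} to all stochastic matrices. For $r\ge2$ these statements are asymptotic in $k$. For $r=1$, Theorem~\ref{thm:free} gives a sharp bound for every $k$ that does not involve the number of states.

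The closest earlier results are the following. Haviv, Ritov and Rothblum \cite{HRR} proved \eqref{eq:main} for matrices and $r=1$; see \cite{MH} for related limits of norm coefficients. Without sign constraints, the distance from $A^k$ to the operators of rank at most $r$ has exponential rate $|\lambda_{r+1}|$, by Yamamoto \cite{Yam} for matrices and K\"onig \cite{Kon} for compact operators. The new content of \eqref{eq:main} is that this rate survives when both factors and the remainder must be nonnegative. Such approximations are called underapproximations in \cite{GG}. On general state spaces, Hennion \cite{Hen} relates minorants to the essential spectral radius, and uniform ergodicity is classically equivalent to $\tau(A^k)<1$ for some $k$ \cite[Ch.~16]{MT}. Pairwise and global minorization are compared in \cite{RR}. Comparisons of mixing times up to constant factors appear in \cite{ALW} and, for reversible chains, in \cite[Ch.~4]{AF}. A constant factor in time changes the exponential rate, whereas \eqref{eq:main} identifies it.

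Tudisco also proposed entrywise coefficients $\tau_m$ for the higher eigenvalues, and asked for which indices they are upper bounds. Theorem~\ref{thm:taum} answers this, up to at most one index, for all large $n$ such that $n+1$ is the order of a Hadamard matrix. Its positive part needs no such restriction on the order.

\subsubsection*{Notation}
We work on a real space $L^1=L^1(\Omega,\mu)$, and $\|\cdot\|$ is its norm or the operator norm. A \emph{density} is a function $f\ge0$ with $\int f=1$. A linear operator between two such spaces is \emph{stochastic} if it maps densities to densities. Column stochastic matrices are the case of finite sets with counting measure. Markov kernels are included too, since the finite signed measures on a measurable space form an $L^1$ space by Kakutani's theorem \cite[Ch.~II]{Sch}. We write $S\ge T$ if $Sf\ge Tf$ for all densities $f$. The constant function one is $\one$, and $J=\one\one^\T$.

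Spectral notions refer to the complexification. The spectral radius is $\rho$, and the essential spectral radius is $\rho_e$, which is zero for matrices. For stochastic $A$ we list the eigenvalues of modulus greater than $\rho_e(A)$ as $\lambda_1,\lambda_2,\dots$, with algebraic multiplicities and by decreasing modulus. If the list ends, all further $\lambda_j$ are set equal to $\rho_e(A)$. We use the standard fact that, when $\rho_e(A)<1$, the eigenvalues of modulus one are semisimple and are roots of unity \cite[Ch.~V]{Sch}. The least common multiple of their orders is the \emph{period} of $A$.

\section{Ergodicity coefficients of higher rank}

\begin{definition}
Let $A$ be stochastic and $r\ge1$. Then $\beta_r(A)$ is the infimum of all $\alpha\in[0,1]$ such that $A\ge(1-\alpha)YZ$ for some stochastic $Z:L^1\to\RR^r$ and $Y:\RR^r\to L^1$.
\end{definition}

The difference $A-(1-\alpha)YZ$ is then $\alpha B$ with $B$ stochastic. Clearly $\beta_{r+1}\le\beta_r$, and multiplying a decomposition on the left by $A$ gives $\beta_r(A^{k+1})\le\beta_r(A^k)$. If $y_A$ is the lattice infimum of $Af$ over all densities $f$, then
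\[
\beta_1(A)=\tau(A):=1-\|y_A\|.
\]
We begin with the easy half of \eqref{eq:main}, which is the usual argument for the formulas of Yamamoto and K\"onig.

\begin{lemma}\label{lem:lower}
For every stochastic $A$ and every $r$, $\ \liminf_k\beta_r(A^k)^{1/k}\ge|\lambda_{r+1}|$.
\end{lemma}
\begin{proof}
Consider a decomposition \eqref{eq:dec}. Since $YZ$ has finite rank, $\alpha\ge\rho_e(A)^k$. If $|\lambda_{r+1}|>\rho_e(A)$, let $E$ be the spectral subspace of the eigenvalues of modulus at least $|\lambda_{r+1}|$. Its dimension is finite and exceeds $r$, so it contains a unit vector $f$ with $Zf=0$. Hence $\alpha\ge\|A^kf\|\ge\|(A|_E)^{-k}\|^{-1}$, and Gelfand's formula completes the proof.
\end{proof}

In infinite dimensions, an operator of small norm need not have a small pointwise lower bound. We therefore keep track of two quantities. For a bounded operator $S$ put
\[
\nu(S)=\inf\{\|w\|:\ w\ge0,\ Sf\ge-w\text{ for all densities }f\},\qquad
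\|S\|_+=\sup_{f\text{ density}}\|(Sf)^+\|\le\|S\|,
\]
with $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:rule}
If $\nu(S)$ and $\nu(T)$ are finite, then
\begin{equation}\label{eq:rule}
\nu(ST)\le\nu(S)\,\|T\|_++\|S\|_+\,\nu(T)
\end{equation}
and $\limsup_k\nu(S^k)^{1/k}\le\rho(S)$.
\end{lemma}
\begin{proof}
Let $w_S,w_T$ be admissible in the definitions of $\nu(S),\nu(T)$. Consider the functions $\sum_i(Sg_i)^+$, over all finite decompositions $w_T=\sum_ig_i$ with $g_i\ge0$. Their norms are at most $\|S\|_+\|w_T\|$. They form an upward directed family, because two decompositions $(g_i)$, $(g'_j)$ have the common refinement $(g_ig_j'/w_T)$, where $0/0=0$. So they have a supremum $w'\in L^1$ with $\|w'\|\le\|S\|_+\|w_T\|$. In particular $Sg\le w'$ whenever $0\le g\le w_T$.

For a density $f$ we have $(Tf)^-\le w_T$, and therefore
\[
STf=S(Tf)^+-S(Tf)^-\ge-\|T\|_+\,w_S-w'.
\]
This proves \eqref{eq:rule}, and shows that all $\nu(S^k)$ are finite.

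Now fix $j$ and $s>\|S^j\|$. For $1\le i\le j$ and $q\ge0$, \eqref{eq:rule} gives
\[
\nu(S^{j(q+1)+i})\le\nu(S^j)\|S^i\|s^q+s\,\nu(S^{jq+i}).
\]
Thus $\nu(S^{jq+i})=O((q+1)s^q)$, and $\limsup_k\nu(S^k)^{1/k}\le s^{1/j}$. Let $s\downarrow\|S^j\|$ and then $j\to\infty$.
\end{proof}

The next two proofs use a simple observation. An $r$-dimensional space $H$ of bounded functions with $\one\in H$ has a basis satisfying
\begin{equation}\label{eq:basis}
z_1,\dots,z_r\ge0,\qquad z_1+\dots+z_r=\one .
\end{equation}
Indeed, complete $\one$ to a basis by functions $v_1,\dots,v_{r-1}$ with $\|v_i\|_\infty\le r^{-2}$. Then take $z_i=\one/r+v_i$ for $i<r$, and $z_r=\one/r-\sum_iv_i$.

\begin{lemma}\label{lem:pos}
Let $A$ be stochastic, with $|\lambda_2|<1$ and an almost everywhere positive fixed density. If $|\lambda_{r+1}|<\theta<|\lambda_r|$, then $\beta_r(A^k)=O(\theta^k)$.
\end{lemma}
\begin{proof}
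Multiplying $\mu$ by the fixed density, we may assume that $\mu$ is a probability measure and $A\one=\one$. Let $\Pi$ be the spectral projection for $\lambda_1,\dots,\lambda_r$, which is real, and let $Q=A-A\Pi$. Then $A^k=A^k\Pi+Q^k$ and $\rho(Q)<\theta$. Since $Q\ge-A\Pi$ and $A\Pi$ has finite rank, $\nu(Q)$ is finite. Lemma~\ref{lem:rule} gives functions $w_k\ge0$ with
\[
Q^kf\ge-w_k\quad\text{for all densities }f,\qquad\|w_k\|=O(\theta^k).
\]

Let $H\subset L^\infty$ be the range of $\Pi^*$, and $H_0$ its subspace of functions with mean zero. The space $H$ has dimension $r$ and contains $\one$. Fix a basis \eqref{eq:basis}. Choose $\varepsilon>0$ so that $t\one+h$ has nonnegative coordinates in this basis whenever $t\ge\frac14$, $h\in H_0$ and $\|h\|_\infty\le3\varepsilon$.

The operator $A^k\Pi$ fixes $\one$ and preserves integrals. Hence there is an integrable map $h_k:\Omega\to H_0$ such that
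\[
(A^k\Pi f)(\omega)=\langle\one+h_k(\omega),f\rangle,\qquad\int h_k(\omega)\,d\mu(\omega)=0,
\]
where $\langle h,f\rangle=\int hf$. Moreover $h_k(\omega)=(A^*)^lh_{k-l}(\omega)$.

We first show that $h_k$ is small outside a small set. Every nonzero $h\in H_0$ is negative on a set of positive measure. By compactness of the unit sphere of $H_0$, there are densities $f_1,\dots,f_s$ and $c>0$ with $\min_i\langle h,f_i\rangle\le-c\|h\|_\infty$ on $H_0$. As $A^jf_i\ge0$, we get
\[
c\|h_j(\omega)\|_\infty-1\le\max_i\bigl(-A^j\Pi f_i\bigr)(\omega)\le\sum_i|Q^jf_i|(\omega).
\]
Since $|\lambda_2|<1$, we can fix $l$ such that $(A^*)^l$ has norm at most $c\varepsilon$ on $H_0$. Taking $j=k-l$ yields
\[
\int\bigl(\|h_k(\omega)\|_\infty-\varepsilon\bigr)^+d\mu(\omega)\le\varepsilon s\|Q^{k-l}\|=O(\theta^k).
\]
Let $G=\{\omega:\|h_k(\omega)\|_\infty\le2\varepsilon,\ w_k(\omega)\le\frac12\}$. Outside $G$, the function $1+\|h_k\|_\infty$ is at most a constant times $(\|h_k\|_\infty-\varepsilon)^++w_k$. Therefore
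\[
\int_{\Omega\setminus G}(1+\|h_k\|_\infty)\,d\mu=O(\theta^k).
\]
Because $\int h_k=0$, the average $g=\mu(G)^{-1}\int_Gh_k\,d\mu\in H_0$ satisfies $\|g\|_\infty=O(\theta^k)$.

Define $(Rf)(\omega)=\langle K(\omega),f\rangle$, where $K=0$ outside $G$ and
\[
K(\omega)=\bigl(1-w_k(\omega)-\|g\|_\infty\bigr)\one+h_k(\omega)-g\qquad(\omega\in G).
\]
For a density $f$ we have $Rf\le A^k\Pi f-w_k\le A^kf$ on $G$, and $Rf=0$ elsewhere. Thus $R\le A^k$. For large $k$, the choice of $\varepsilon$ gives $K(\omega)=\sum_iy_i(\omega)z_i$ with all $y_i\ge0$. Finally,
\[
\int K\,d\mu=(1-\alpha)\one,\qquad \alpha=\mu(\Omega\setminus G)+\int_G(w_k+\|g\|_\infty)\,d\mu=O(\theta^k).
\]
Comparing coordinates shows that $\int y_i=1-\alpha$ for each $i$. Hence $R=(1-\alpha)YZ$, where $Zf=(\langle z_i,f\rangle)_i$ and $Ye_i=y_i/(1-\alpha)$ are stochastic.
\end{proof}

For matrices we can also treat transient states. Let $\rkp M$ be the least number of nonnegative rank-one matrices with sum $M$. The following lemma can be deduced from Tikuisis' structure theorem for finite-dimensional ordered spaces with Riesz interpolation \cite{Tik}. We give a direct proof.

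\begin{lemma}\label{lem:rank}
If a nonnegative square matrix $M$ has $r$ nonzero eigenvalues, counted with multiplicity, then $\rkp M^k=r$ for all large $k$.
\end{lemma}
\begin{proof}
The sequence $\rkp M^k$ is nonincreasing and at least $r$, so we may replace $M$ by a power. Zero patterns form a finite semigroup, so we may assume that all powers of $M$ have the same pattern. The diagonal blocks of the Frobenius normal form are then positive, or zero of size one. For a nonnegative block triangular matrix,
\[
M=\begin{bmatrix}M_1&*\\0&M_2\end{bmatrix}
\quad\Longrightarrow\quad
M^{2k}=\begin{bmatrix}M_1^k&0\\0&0\end{bmatrix}M^k+M^k\begin{bmatrix}0&0\\0&M_2^k\end{bmatrix}.
\]
Thus $\rkp M^{2k}\le\rkp M_1^k+\rkp M_2^k$. By induction on the number of blocks, it suffices to treat a positive $M$.

After scaling and a positive diagonal similarity, $M$ is stochastic. For large $k$, the rows of $M^k$ span a fixed space of dimension $r$ containing $\one^\T$. Each row converges to a positive multiple of $\one^\T$. Its coordinates in a basis \eqref{eq:basis} are therefore eventually positive.
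\end{proof}

\begin{lemma}\label{lem:mat}
Let $A$ be a stochastic matrix with $|\lambda_r|>|\lambda_{r+1}|$. Let $\Pi$ be the spectral projection for $\lambda_1,\dots,\lambda_r$, and $Q=A-A\Pi$. There are $c,C>0$ such that, for all large $k$,
\[
c\|Q^k\|\le\beta_r(A^k)\le C\|Q^k\|.
\]
\end{lemma}
\begin{proof}
Choose an inner product for which $\Pi$ is orthogonal. For large $k$, the $(r+1)$-st singular value of $A^k$ is the largest singular value of $Q^k$. The lower bound follows from the Eckart--Young theorem and the equivalence of norms.

For the upper bound we may replace $A$ by a power. Indeed, $\beta_r(A^k)$ is nonincreasing, and $\|Q^{k-1}\|\le C'\|Q^k\|$ for large $k$ because $Q$ is invertible on the range of $Q^n$. So assume that all powers of $A$ have the same zero pattern.

Then $\lim_k((A^k)_{ij})^{1/k}$ exists for all $i,j$. To see this, suppose $a_{ij}>0$, and let $A_V$ be the principal submatrix on the indices of the paths contributing to these entries. The upper limit is at most $\rho(A_V)$. If $\rho(A_V)>0$, it is the spectral radius of a positive diagonal block $D$ of $A_V$. For an index $h$ of that block, $a_{ih}a_{hj}>0$ and $(A^k)_{ij}\ge a_{ih}(D^{k-2})_{hh}a_{hj}$. This gives the matching lower limit.

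Put $F=A\Pi$ and fix $|\lambda_{r+1}|<\theta<|\lambda_r|$, so that $A^k=F^k+Q^k$ and $\|Q^k\|=O(\theta^k)$. The columns of $F$ sum to one. Let $\mathcal E$ be the set of positions $(i,j)$ for which the sequence $(F^k)_{ij}$, $k\ge1$, is not identically zero. Such a sequence is a nonzero exponential polynomial with bases among $\lambda_1,\dots,\lambda_r$. Hence $\limsup_k|(F^k)_{ij}|^{1/k}\ge|\lambda_r|$. The limit in the previous paragraph is then at least $|\lambda_r|$, and so
\begin{equation}\label{eq:grow}
(F^k)_{ij}/\theta^k\to+\infty\qquad\text{for }(i,j)\in\mathcal E .
\end{equation}
In particular all large powers of $F$ are nonnegative, with support $\mathcal E$.

Apply Lemma~\ref{lem:rank} to one of these powers. We obtain a large $l$ with $F^l=Y_0Z$, where $Y_0,Z\ge0$ have inner dimension $r$. Normalize the columns of $Y_0$ to sum to one; then $Z$ is stochastic too. Let $\gamma>0$ be the least entry of $F^{2l}$ on $\mathcal E$, and set
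\[
\alpha=\|Q^k\|/\gamma,\qquad R=F^k-\alpha F^{2l}=(F^{k-l}-\alpha F^l)\,Y_0Z .
\]
On $\mathcal E$ we have $R_{ij}\le(F^k)_{ij}-\|Q^k\|\le(A^k)_{ij}$, and elsewhere $R_{ij}=0$. So $R\le A^k$. For large $k$, the matrix $F^{k-l}-\alpha F^l$ is nonnegative by \eqref{eq:grow}, and its columns sum to $1-\alpha>0$. Thus $R=(1-\alpha)YZ$ with $Y$ stochastic, and $\beta_r(A^k)\le\alpha$.
\end{proof}

We can now prove the limit formula.

\begin{theorem}\label{thm:main}
Let $A$ be a stochastic operator and $r\ge1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $A$ is a finite matrix;
\item[(b)] $A$ has an almost everywhere positive fixed density;
\item[(c)] $r=1$.
\end{enumerate}
Then
\[
\lim_{k\to\infty}\beta_r(A^k)^{1/k}=|\lambda_{r+1}|.
\]
In case (a), if $|\lambda_r|>|\lambda_{r+1}|$, then for large $k$ the coefficients $\beta_r(A^k)$ and $\phi(W_r,(A^k)^\T)$ are bounded by constant multiples of each other. The constants depend on $A$ and on the norm defining $\phi$.
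\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower} only the upper limit needs a bound, and we may assume $|\lambda_{r+1}|<1$.

(a) Choose $r'\le r$ with $|\lambda_{r'}|>|\lambda_{r'+1}|=|\lambda_{r+1}|$, and use $\beta_r\le\beta_{r'}$, Lemma~\ref{lem:mat} and Gelfand's formula. The last assertion of the theorem also follows from that lemma. Indeed $\ker W_r^*=\ker\Pi$, so $\phi(W_r,(A^k)^\T)$ is comparable with $\|Q^k\|$.

(b) Let $d$ be the period. The fixed space of $A^d$ has finite dimension. It is a sublattice: if $A^df=f$, then $A^d|f|\ge|f|$ and the two sides have the same integral. It is therefore spanned by densities $x_1,\dots,x_p$ with disjoint supports $\Omega_1,\dots,\Omega_p$. By hypothesis these cover $\Omega$ up to a null set. The functions bounded in modulus by a multiple of $x_i$ are dense in $L^1(\Omega_i)$ and are preserved by $A^d$. Hence $A^d$ is a direct sum of stochastic operators $A_i$ on the spaces $L^1(\Omega_i)$. Each has a positive fixed density and $|\lambda_2(A_i)|<1$.

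Take $\theta\in(|\lambda_{r+1}|^d,1)$ which is not the modulus of an eigenvalue of $A^d$. Let $r_i$ count the eigenvalues of $A_i$ of modulus greater than $\theta$. Then $\sum_ir_i\le r$. Taking direct sums of decompositions, Lemma~\ref{lem:pos} gives
\[
\beta_r(A^{dk})\le\max_i\beta_{r_i}(A_i^k)=O(\theta^k).
\]
Now use monotonicity in $k$ and let $\theta\downarrow|\lambda_{r+1}|^d$.

(c) Fix a density $f_0$, and set $D_Af=Af-(\int f)Af_0$. The inequality $D_Af\ge-w$ holds for all densities exactly when $w\ge Af_0-y_A$. Thus, for stochastic $A$ and $B$,
\begin{equation}\label{eq:D}
\nu(D_A)=\tau(A),\qquad D_AD_B=D_{AB}.
\end{equation}
The operator $D_A$ maps into the hyperplane $\{\int f=0\}$ and agrees with $A$ there. Since $A$ acts as the identity on the quotient by this hyperplane, $\rho(D_A)=|\lambda_2|$. Apply Lemma~\ref{lem:rule} to $S=D_A$.
\end{proof}

\begin{remark}
For each $r\ge2$ the formula can fail on a countable state space. Consider a chain on $\mathbb Z\cup\{*\}$, with $*$ absorbing. Each integer $i$ moves to $i+1$ with probability $\frac18$, the state $0$ stays put with probability $\frac12$, and all remaining mass goes to $*$. Here $\rho_e(A)=\frac18$. The block on $\mathbb Z$ is a rank-one perturbation of a multiple of the shift, with perturbation determinant $1-1/(2z)$ for $|z|>\frac18$. So $\lambda_2=\frac12$ and $\lambda_3=\frac18$.

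In $k=2j-1$ steps, each of the transitions $-j\to0$, $\,0\to j$ and $*\to*$ has probability at least $16^{-j}$. The transitions $-j\to j$, $\,*\to0$ and $*\to j$ are impossible. A nonnegative rank-one minorant of $A^k$ can therefore charge at most one of the first three. Hence $\beta_2(A^k)\ge16^{-j}$, and $\liminf_k\beta_2(A^k)^{1/k}\ge\frac14>|\lambda_3|$. For larger $r$, add $r-2$ isolated absorbing states.
\end{remark}

\subsubsection*{On the relation between $\tau$ and $\delta$}
The Dobrushin coefficient is $\delta(A)=\frac12\sup\|Af-Af'\|$, the supremum being over pairs of densities. It is the norm of $A$ on $\{\int f=0\}$. It is therefore submultiplicative, and $\delta\le\tau$. There is no reverse inequality independent of the dimension: the matrix $(J-I)/(n-1)$ has $\tau=1$ and $\delta=1/(n-1)$. For products there is one.

\begin{theorem}\label{thm:free}
For stochastic operators $A_1,\dots,A_k$ on any $L^1$ space,
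\[
\tau(A_1\cdots A_k)\le\sum_{i=1}^k\tau(A_i)\prod_{j\ne i}\delta(A_j).
\]
In particular $\tau(A^k)\le k\,\tau(A)\,\delta(A)^{k-1}$. For each $k$, no smaller factor than $k$ is valid for all stochastic matrices of all sizes.
\end{theorem}
\begin{proof}
We have $\|D_A\|_+\le\delta(A)$. So \eqref{eq:rule} and \eqref{eq:D} give $\tau(AB)\le\tau(A)\delta(B)+\delta(A)\tau(B)$, and the inequality follows by induction.

For sharpness take $0<\eta<1$ and $n>k$. Let $S$ be the cyclic shift of order $n$, let $b=(1-\eta)/(n-1)$, and put $A=\eta I+b(J-S)$. Then $A$ is stochastic, $\tau(A)=1$, $\delta(A)\le\eta+b$, and
\[
A^k=(\eta I-bS)^k+\frac{1-(\eta-b)^k}{n}J.
\]
The entries in the positions occupied by $S$ show that $\tau(A^k)\ge(\eta-b)^k+nbk\eta^{k-1}$. As $n\to\infty$, the lower limit of $\tau(A^k)/\delta(A)^{k-1}$ is at least $\eta+k(1-\eta)$. Let $\eta\to0$.
\end{proof}

\section{Eigenvalue bounds and linear systems}

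Let $A$ be an $n\times n$ stochastic matrix and $y_i=\min_ja_{ij}$. For $1\le m\le n-1$, Tudisco defines $\tau_m(A)$ as the largest sum of $m$ entries from one column of $A-y\one^\T$. He suggests in \cite[\S3]{Tud} that
\begin{equation}\label{eq:guess}
|\lambda_q|\le\tau_m(A),\qquad q=n-m+1,
\end{equation}
and leaves the range of validity open. We use norms of compound matrices, a classical way to bound products of eigenvalues \cite{EHS}. We also need a known determinant bound (see \cite{NWZ}), whose short proof we recall.

\begin{lemma}\label{lem:det}
If $U$ is an $N\times l$ matrix with entries in $[0,1]$ and $1\le l\le N$, then
\[
\det(U^\T U)\le(l+1)\Bigl(\frac{(l+1)N}{4l}\Bigr)^l.
\]
\end{lemma}
\begin{proof}
Let $V=\left[\begin{smallmatrix}t&t\one^\T\\ \one&\ \one\one^\T-2U\end{smallmatrix}\right]$, of size $(N+1)\times(l+1)$. Hadamard's inequality gives $\det(V^\T V)\le(N+t^2)^{l+1}$. Subtract the first column from the others and apply the Cauchy--Binet formula, keeping only the minors that use the first row. This gives $\det(V^\T V)\ge t^24^l\det(U^\T U)$. Take $t^2=N/l$.
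\end{proof}

\begin{theorem}\label{thm:taum}
Let $1\le m\le n-1$ and $q=n-m+1$.
\begin{enumerate}
\item If $q\le(m-1)^2$, then \eqref{eq:guess} holds for every stochastic matrix of order $n$.
\item There is an absolute constant $n_0$ such that the same is true whenever $n\ge n_0$ and $m\ge\frac12\sqrt n+\frac14$.
\item If a Hadamard matrix of order $n+1$ exists, there is a doubly stochastic matrix of order $n$ that violates \eqref{eq:guess} for every $m<\frac12\sqrt{n+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:guess} fails. Then $\tau_m(A)>0$, since otherwise $A=y\one^\T$. Put $C=(A-y\one^\T)/\tau_m(A)\ge0$. The subspace $\one^\perp$ is invariant under $C$, with eigenvalues $\lambda_i/\tau_m(A)$ for $i\ge2$. The remaining eigenvalue is the common column sum of $C$, which equals $\rho(C)$. So $C$ has at least $q$ eigenvalues of modulus greater than one, and its $q$-th compound has $\ell^1$ operator norm greater than one. Writing $c_j$ for the columns of $C$, there is thus a set $\mathcal J$ of $q$ indices with
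\begin{equation}\label{eq:wedge}
\Bigl\|\bigwedge_{j\in\mathcal J}c_j\Bigr\|_1>1 .
\end{equation}
Here the norm is the sum of the absolute values of the maximal minors.

Let $t_j$ be the $m$-th largest entry of $c_j$, and $b_j=mt_j\in[0,1]$. The vector $(c_j-t_j\one)^+$ has sum at most $1-b_j$. Splitting $c_j$ at height $t_j$ therefore gives
\begin{equation}\label{eq:split}
c_j=(1-b_j)p_j+b_j\frac{u_j}{m},\qquad p_j\ge0,\quad\|p_j\|_1\le1,\quad u_j\in[0,1]^n .
\end{equation}
Expand \eqref{eq:wedge} by multilinearity, writing each $p_j$ in the canonical basis. A nonzero term has $l$ factors $u_j/m$ and $q-l$ distinct canonical vectors. Its norm is $m^{-l}$ times the sum of the absolute maximal minors of an $N\times l$ matrix with entries in $[0,1]$, where $N=n-(q-l)=m-1+l$. By Cauchy--Schwarz, Cauchy--Binet and Lemma~\ref{lem:det}, this norm is at most $g(l)$, where $g(0)=1$ and
\[
g(l)^2=\binom Nl(l+1)\Bigl(\frac{(l+1)N}{4lm^2}\Bigr)^l .
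\]
Let $\xi$ be a sum of independent Bernoulli variables with means $b_j$, $j\in\mathcal J$. We have shown that
\begin{equation}\label{eq:Eg}
\mathbb E\,g(\xi)>1 .
\end{equation}

(1) We have $N^2-lm^2=(l-1)(l-(m-1)^2)$ and $\binom Nl\le N^l/l!$. Hence
\begin{equation}\label{eq:small}
g(l)^2\le\frac{(l+1)^{l+1}}{4^l\,l!}\le\Bigl(\frac{27}{32}\Bigr)^{l-1}\qquad\text{for }1\le l\le(m-1)^2 .
\end{equation}
For the second inequality, note that the middle term is $1$ at $l=1$, and that its consecutive ratios are $\frac14(1+\frac1{l+1})^{l+2}\le\frac{27}{32}$. If $q\le(m-1)^2$, this contradicts \eqref{eq:Eg}.

(2) By (1) we may assume $m<\sqrt n+1$. All estimates below are for large $n$, uniformly in $m$. Since $4m^2\ge n+\sqrt n$ and $\binom Nl\le n^{m-1}$,
\[
g(l)^2\le\Gamma^2(N/n)^l\le\Gamma^2,\qquad\Gamma^2=e(n+1)n^{m-1}=e^{O(\sqrt n\log n)} .
\]
If $(m-1)^2<l\le\frac34n$, then $l\ge n/5$ and $N/n\le\frac45$. Together with \eqref{eq:small}, this gives $g(l)^2\le\frac{27}{32}$ for all $2\le l\le\frac34n$.

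It remains to show that larger values of $\xi$ are rare. Let $P$ be the orthogonal projection onto $\one^\perp$. The matrix $PC$ has at least $q-1=n-m$ eigenvalues of modulus greater than one. Also $\|Pp_j\|_2\le1$ and $\|Pu_j\|_2^2\le n/4$. By Schur's inequality, \eqref{eq:split} and convexity,
\[
n-m<\sum_{j=1}^n\|Pc_j\|_2^2\le\sum_{j=1}^n\Bigl(1-b_j+\frac{n\,b_j}{4m^2}\Bigr),
\qquad\text{so}\qquad \mathbb E\xi<\frac{4m^3}{4m^2-n}.
\]
The last fraction is at most $0.6\,n$ if $m\le0.52\sqrt n$, and is $O(\sqrt n)$ otherwise. Conditioning on the position of the second success and then using Hoeffding's inequality, we obtain
\[
\mathbb P(\xi>\tfrac34n)\le\mathbb P(\xi\ge2)\,\mathbb P(\xi>\tfrac34n-2)\le\mathbb P(\xi\ge2)\,e^{-n/25}.
\]
Consequently
\[
\mathbb E\,g(\xi)\le\mathbb P(\xi\le1)+\mathbb P(\xi\ge2)\bigl(\sqrt{27/32}+\Gamma e^{-n/25}\bigr)\le1,
\]
contrary to \eqref{eq:Eg}.

(3) Normalize the Hadamard matrix so that its first row and column consist of ones, and delete them. The remaining matrix $H$ satisfies $H\one=H^\T\one=-\one$ and $H^\T H=(n+1)I-J$. So $A=(J-H)/(n+1)$ is doubly stochastic, with entries $0$ and $2/(n+1)$. On $\one^\perp$ it is $(n+1)^{-1/2}$ times an isometry. Hence $|\lambda_q|=(n+1)^{-1/2}$, while $\tau_m(A)\le2m/(n+1)$.
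\end{proof}

\begin{remark}
At most one integer lies between the ranges in (2) and (3), and we do not decide it. Sylvester's Hadamard matrix of order $8$ gives a symmetric stochastic matrix with $|\lambda_7|=1/\sqrt8$ and $\tau_1=1/4$. So the inequality $|\lambda_n|\le\tau_1$, stated for symmetric matrices in \cite[Prop.~3.3]{Tud}, does not hold in general.
\end{remark}

\subsection{Dominant eigenvectors from M-matrix systems}

We now extend \eqref{eq:sys}. The exchange of factors in part (2) below is, when $\alpha=0$, the device of Barreto and Fragoso \cite{BF}. Theorems~\ref{thm:main} and~\ref{thm:free} supply the decompositions and the optimal rate of their damping factor.

\begin{theorem}\label{thm:sys}
Let $A$ and $r$ satisfy (a), (b) or (c) of Theorem~\ref{thm:main}.
\begin{enumerate}
\item A decomposition \eqref{eq:dec} with $\alpha<1$ exists for some $k$ if and only if $|\lambda_{r+1}|<1$. In that case such decompositions exist for all large $k$, with factors $\alpha_k$ satisfying $\alpha_k^{1/k}\to|\lambda_{r+1}|$. No choice of decompositions gives a smaller lower limit.
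\item Take a decomposition with $\alpha<1$ and $k$ coprime to the period of $A$. Then $I-\alpha B$ has a nonnegative inverse, and its condition number is at most $(1+\alpha)/(1-\alpha)$. The solution $X$ of
\begin{equation}\label{eq:X}
(I-\alpha B)X=(1-\alpha)Y
\end{equation}
is stochastic. The map $z\mapsto Xz$ is a bijection from the stationary vectors of the $r\times r$ stochastic matrix $ZX$ onto the fixed densities of $A$.
\item If $\delta(A^j)<\frac12$, one may take $r=1$, $k=2j$ and $\alpha=\tau(A^{2j})\le2\delta(A^j)$. The unique fixed density is then $(I-\alpha B)^{-1}y_{A^{2j}}$. Already for matrices and $j=1$, the constant $\frac12$ cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any decomposition with $\alpha<1$. The series $(I-\alpha B)^{-1}=\sum_{i\ge0}\alpha^iB^i$ shows that $(1-\alpha)(I-\alpha B)^{-1}$ is stochastic. This gives the bound on the condition number and shows that $X$ is stochastic. The equation $A^kx=x$ is equivalent to $x=XZx$. Hence $X$ and $Z$ are mutually inverse maps between the fixed spaces of $ZX$ and $A^k$, and both preserve densities.

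Also $\rho_e(A)^k\le\alpha<1$, so the period $d$ is defined. If $k$ is coprime to $d$, no $k$-th root of unity other than $1$ is an eigenvalue of $A$. Then $A^k$ and $A$ have the same fixed space, which proves (2).

Next, multiply the decomposition on the left by $A^{k(d-1)}$. The first paragraph, applied to $A^{kd}$, shows that its fixed space has dimension at most $r$. This dimension is the number of eigenvalues of $A$ of modulus one, so $|\lambda_{r+1}|<1$. The rest of (1) is Theorem~\ref{thm:main}.

For (3), apply Theorem~\ref{thm:free} to $(A^j)^2$. By (1) the period is $1$, so (2) applies with $r=1$. For sharpness let $n\equiv3\pmod4$ be prime, and let $A$ be $2/(n-1)$ times the adjacency matrix of the Paley tournament. The supports of two distinct columns share $(n-3)/4$ points, so $\delta(A)=\frac{n+1}{2(n-1)}\to\frac12$. However, $A^2$ has zero diagonal, and thus $\tau(A^2)=1$.
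\end{proof}

The case $r=k=1$ of part (2) is the system \eqref{eq:sys}. For an arbitrary stochastic matrix, the theorem applies with any $r$ at least the number of eigenvalues of modulus one, and with no smaller $r$.

In the language of Pagerank, \eqref{eq:dec} describes the chain observed every $k$ steps as a random surfer. With probability $\alpha$ the surfer follows $B$. Otherwise it teleports according to one of the $r$ columns of $Y$, selected through $Z$. The columns of $X$ in \eqref{eq:X} are the corresponding personalized Pagerank vectors, and every stationary distribution is a mixture of them. For $r=1$ all these data are read from the entries of $A^k$. For $r\ge2$ our construction uses a dominant invariant subspace, as $\phi$ does in \eqref{eq:phi}, and we make no claim about the cost of finding it.

\end{document}
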